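# On the central limit theorem for U-statistics of associated random variables under optimal covariance conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Garg and Dewan proved a central limit theorem for U-statistics with differentiable kernels based on a stationary associated sequence. Even for bounded variables, it requires the cube roots of the covariances to be summable. We show that a finite variance and summable covariances suffice for every Lipschitz kernel of every degree. The result extends to kernels with growing Lipschitz constants, and it fails for every weaker modulus of continuity. For bounded monotone kernels, which may be discontinuous, we show that rank covariances of order $o(j^{-3/2})$ suffice, while $O(j^{-3/2})$ does not.

**Keywords:** *Associated random variables; U-statistics; Central limit theorem; Newman's condition; Gini's mean difference; Wilcoxon statistic.*

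## 1 Introduction

In this paper we show that Newman's condition for the asymptotic normality of the mean of associated random variables also gives the asymptotic normality of U-statistics with Lipschitz kernels. We then find the critical rate of covariance decay for bounded monotone kernels. We use the following notion of dependence.

**Definition 1.1** (Esary et al. (1967)). A random vector $X$ is *associated* if $\operatorname{Cov}(f(X),g(X))\ge0$ for all coordinatewise nondecreasing $f,g$ for which the covariance exists. A sequence is associated if all its finite subvectors are.

Independent variables are associated. Association is preserved by nondecreasing maps, by joining independent families, and by limits in distribution. See Esary et al. (1967) and Bulinski and Shashkin (2007).

Throughout, $\{X_n,n\ge1\}$ is strictly stationary and associated, with marginal distribution function $F$. When $EX_1^2<\infty$ we put $c_j=\operatorname{Cov}(X_1,X_{1+j})$. Newman (1980) proved the central limit theorem for the sample mean under $\sum_jc_j<\infty$.

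U-statistics of such sequences were studied by Dewan and Prakasa Rao (2001, 2002, 2015). The closest earlier result is the main theorem of Garg and Dewan (2018a), on kernels with a mixed derivative. For bounded variables it assumes $\sum_jc_j^{1/3}<\infty$, and for unbounded variables the exponent is smaller. Garg and Dewan (2015) treat kernels of bounded Hardy–Krause variation, with an exponent below $1/6$. Garg and Dewan (2018b) treat bounded kernels of degree $k$, with the exponent $1/(9+6k)$ and smoothness assumptions on joint densities.

Beutner and Zähle (2012, 2014) work through the weighted empirical process. Under association they use $c_j=O(j^{-a})$ with $a>(3+\sqrt{33})/2$. For the uniform empirical process, Louhichi (2000) requires $a>4$, and Demichev (2015) requires $a>(5+\sqrt{17})/4$ together with stochastic monotonicity. Convergence in $L^2$ is studied by Morel and Suquet (2002). For U-statistics under mixing assumptions, which we do not make, see Dehling and Wendler (2010) and Giraudo (2026).

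Section 2 collects notation and known results. Section 3 contains the main result, Theorem 3.4, its counterpart for monotone kernels, Theorem 3.8, and examples showing that both are sharp. Section 4 gives applications and compares the assumptions with earlier ones.

## 2 Preliminaries

We record the definitions and results used in Section 3. The letter $C$ denotes a constant that may change from line to line and never depends on $n$.

**Definition 2.1** (Hoeffding's decomposition). Let $k\ge2$, and let $\rho:\mathbb R^k\to\mathbb R$ be symmetric, Borel and $F^{\otimes k}$-integrable. Write $X_I=(X_i)_{i\in I}$ and put
$$U_n=\binom nk^{-1}\sum_{I\subseteq\{1,\dots,n\},\,|I|=k}\rho(X_I),\qquad \theta=\int\rho\,dF^{\otimes k},\qquad \rho_1(x)=\int\rho(x,\cdot)\,dF^{\otimes(k-1)}.$$
Define the remainder $R_n$ by
$$U_n=\theta+\frac kn\sum_{i=1}^n(\rho_1(X_i)-\theta)+R_n.\tag{2.1}$$

The remainder is linear in $\rho$. It vanishes when $\rho$ is a sum of functions of one variable.

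**Definition 2.2.** Following Newman (1984), write $f\ll\tilde f$ if $\tilde f+f$ and $\tilde f-f$ are coordinatewise nondecreasing. Call a nondecreasing $g:\mathbb R\to\mathbb R$ *admissible* if
$$Eg(X_1)^2<\infty\quad\text{and}\quad\sum_{j\ge1}\operatorname{Cov}(g(X_1),g(X_{1+j}))<\infty.$$

**Lemma 2.3** (Newman (1984)).

(a) *Let $Y$ be an associated vector. If $f_1\ll\tilde f_1$ and $f_2\ll\tilde f_2$, and the four functions of $Y$ are square integrable, then*
$$|\operatorname{Cov}(f_1(Y),f_2(Y))|\le\operatorname{Cov}(\tilde f_1(Y),\tilde f_2(Y)).$$

(b) *If $f\ll g$ with $g$ admissible, then $n^{-1/2}\sum_{i\le n}(f(X_i)-Ef(X_1))$ converges in law to $N(0,\sigma_f^2)$, and its variance tends to*
$$\sigma_f^2=\operatorname{Var}f(X_1)+2\sum_{j\ge1}\operatorname{Cov}(f(X_1),f(X_{1+j})).$$

Here $N(0,0)$ is the point mass at zero. We shall refer to the following condition on the projection, which Garg and Dewan (2018a) also impose.

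**(P)** $\rho_1$ agrees $F$-almost everywhere with a function $f\ll g$, where $g$ is admissible.

By (2.1) and Lemma 2.3(b), if (P) holds and $\sqrt nR_n\to0$ in probability, then
$$\sqrt n\,(U_n-\theta)\xrightarrow{\mathcal L}N(0,k^2\sigma_U^2),\qquad\text{where }\sigma_U^2=\sigma_{\rho_1}^2.\tag{2.2}$$

**Lemma 2.4** (Hoeffding's identity). *Let $V,V'$ take values in $[0,1]$, and let $V^*$ be a copy of $V'$ independent of $V$. For $f\in C^2(\mathbb R^2)$,*
$$Ef(V,V')-Ef(V,V^*)=\int_0^1\!\!\int_0^1\partial_1\partial_2f(s,t)\operatorname{Cov}\big(1(V>s),1(V'>t)\big)\,ds\,dt.$$

This follows from Fubini's theorem, on writing $f(x,y)-f(x,0)-f(0,y)+f(0,0)$ as an integral of $\partial_1\partial_2f$.

## 3 Asymptotic distribution of U-statistics

### 3.1 Lipschitz kernels

The main result is Theorem 3.4. To prove it we smooth the kernel at the scale $n^{-1/2}$ and compare a bounded function of the whole statistic with its value on independent blocks. Comparison with independent blocks is Newman's method for sums. Expansions in indicator functions, as in the first lemma, are used by Christofides and Vaggelatou (2004) and Garg and Dewan (2018a).

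In the next three lemmas, $Y=\{Y_i\}$ is a stationary associated sequence with $EY_1^2<\infty$ and summable covariances $\gamma_j=\operatorname{Cov}(Y_1,Y_{1+j})$. The sequence $Y^{[m]}$ is formed by concatenating independent copies of $(Y_1,\dots,Y_m)$. A function on $\mathbb R^n$ is applied to the first $n$ terms of a sequence. For a set $A$ of indices, $\partial_A=\prod_{i\in A}\partial_i$, so no variable is differentiated twice.

**Lemma 3.1.** *Let $G_n\in C^\infty(\mathbb R^n)$ satisfy*
$$\|\partial_AG_n\|_\infty\le K_{|A|}\,n^{-|A|/2}\qquad\text{for all }A\subseteq\{1,\dots,n\},\tag{3.1}$$
*where $K_0,K_1,\dots$ do not depend on $n$. Then, for every $m$,*
$$\limsup_{n\to\infty}|EG_n(Y)-EG_n(Y^{[m]})|\le K_2\sum_{j\ge1}\min(1,j/m)\,\gamma_j.$$

*Proof.* Since $EY_1^2<\infty$, there is $\tau=\tau_n=o(\sqrt n)$ with $nP(|Y_1|>\tau)\to0$. Apply $y\mapsto\max(-\tau,\min(y,\tau))$ to every term of both sequences. This changes the expectations by $o(1)$ and preserves association. By Lemma 2.3(a) it does not increase covariances. We keep the notation $Y_i$ for the truncated variables.

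Replace the blocks of length $m$ by independent copies, one at a time from the left. At a given step, condition on the blocks already replaced, which are independent of the rest. Let $J$ index the current block, let $Y_J^*$ be its independent copy, and put $Z=(Y_j)_{\max J<j\le n}$. Write $G(y,z)$ for $G_n$ as a function of these two groups of variables.

The fundamental theorem of calculus, applied in each coordinate of $y$, gives
$$G(y,z)=\sum_{A\subseteq J}\int_{[-\tau,\tau]^A}\prod_{i\in A}1(y_i>t_i)\;\partial_AG(t^A,z)\,dt.$$
Here $t^A$ has coordinates $t_i$ on $A$ and $-\tau$ on $J\setminus A$. Therefore
$$EG(Y_J,Z)-EG(Y_J^*,Z)=\sum_{\emptyset\ne A\subseteq J}\int_{[-\tau,\tau]^A}\operatorname{Cov}\Big(\prod_{i\in A}1(Y_i>t_i),\,\partial_AG(t^A,Z)\Big)dt.\tag{3.2}$$
For $|A|=a$ we have
$$\prod_{i\in A}1(y_i>t_i)\ll\sum_{i\in A}1(y_i>t_i),\qquad \partial_AG(t^A,z)\ll K_{a+1}n^{-(a+1)/2}\sum_jz_j.$$
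Also $\int_{-\tau}^\tau\operatorname{Cov}(1(Y_i>t),Y_j)\,dt=\operatorname{Cov}(Y_i,Y_j)$. By Lemma 2.3(a), the absolute value of (3.2) is at most
$$\frac1n\left[\sum_{a=1}^m\binom{m-1}{a-1}K_{a+1}\Big(\frac{2\tau}{\sqrt n}\Big)^{a-1}\right]\sum_{i\in J}\ \sum_{\max J<j\le n}\gamma_{j-i}.$$
The bracket is the same at every step and tends to $K_2$. At most $n\min(1,j/m)$ pairs $(i,i+j)$ in $\{1,\dots,n\}$ lie in different blocks. Adding over the steps proves the lemma. ∎

Put $w(y)=\sqrt{1+y^2}$. Let $q:\mathbb R^k\to\mathbb R$ be symmetric, with
$$|q(y,y_2,\dots,y_k)-q(y',y_2,\dots,y_k)|\le C|y-y'|\prod_{i=2}^kw(y_i).\tag{3.3}$$
Changing the coordinates to zero one at a time shows that $|q|\le C\prod_{i=1}^kw(y_i)$. For $y\in\mathbb R^n$ define
$$T_n(y)=\sqrt n\binom nk^{-1}\sum_{|I|=k}q(y_I),\qquad W_n(y)=\frac1n\sum_{i=1}^nw(y_i).$$

**Lemma 3.2.** *For $0<\eta\le1$ there are $T_{n,\eta}\in C^\infty(\mathbb R^n)$ such that*
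$$|T_n-T_{n,\eta}|\le C\eta W_n^k,\qquad|\partial_AT_{n,\eta}|\le C\eta^{1-a}n^{-a/2}W_n^{k-a}\quad(1\le a=|A|\le k),$$
*and $\partial_AT_{n,\eta}=0$ for $|A|>k$. The constant does not depend on $\eta$.*

*Proof.* The function $\tilde q(u)=q(\sinh u_1,\dots,\sinh u_k)$ is locally Lipschitz. By (3.3), $|\partial_i\tilde q|\le C\prod_l\cosh u_l$ almost everywhere. Put $\varepsilon=\eta/\sqrt n$. Let $\tilde q_\varepsilon$ be the convolution of $\tilde q$, in each variable, with $\varepsilon^{-1}\psi(\cdot/\varepsilon)$, where $\psi$ is a fixed smooth probability density supported in $[-1,1]$.

We have $\cosh(u+v)\le e\cosh u$ for $|v|\le1$. It follows that
$$|\tilde q_\varepsilon-\tilde q|\le C\varepsilon\prod_l\cosh u_l,\qquad|\partial_A\tilde q_\varepsilon|\le C\varepsilon^{1-|A|}\prod_l\cosh u_l\quad(A\ne\emptyset).$$
For the second bound, one derivative is placed on $\tilde q$ and the others on the mollifier.

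Define $q_\varepsilon$ by returning to the variables $y_l=\sinh u_l$. Since $\cosh u_l=w(y_l)$ and $du_l/dy_l=1/w(y_l)$,
$$|q_\varepsilon-q|\le C\varepsilon\prod_lw(y_l),\qquad|\partial_Aq_\varepsilon|\le C\varepsilon^{1-|A|}\prod_{l\notin A}w(y_l).$$
Let $T_{n,\eta}$ be $T_n$ with $q_\varepsilon$ in place of $q$. The first assertion follows at once. Only sets $I\supseteq A$ contribute to $\partial_AT_{n,\eta}$. This derivative therefore vanishes for $a>k$, and for $a\le k$,
$$|\partial_AT_{n,\eta}|\le Cn^{1/2-k}\varepsilon^{1-a}(nW_n)^{k-a}=C\eta^{1-a}n^{-a/2}W_n^{k-a}.\qquad∎$$

**Lemma 3.3.** *Suppose also that $Eq(y,Y_2',\dots,Y_k')=0$ for all $y$, where the $Y_i'$ are independent copies of $Y_1$. Then $T_n(Y^{[m]})\to0$ in probability for each fixed $m$.*

*Proof.* Call $I$ *separated* if it meets each block at most once. For such $I$, the coordinates of $Y_I^{[m]}$ are independent, so $Eq(Y_I^{[m]})^2\le C$.

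Suppose that two separated sets $I,I'$ meet at most one common block. Conditioning on the blocks met by $I'$ gives $Eq(Y_I^{[m]})q(Y_{I'}^{[m]})=0$. There are $O(n^{2k-2})$ other pairs of separated sets. Hence the sum of $q(Y_I^{[m]})$ over separated sets is $O_P(n^{k-1})$.

Write $w_i=w(Y_i^{[m]})$. The sum over the remaining sets is bounded in absolute value by
$$C\sum_{\substack{i<j\\ \text{in one block}}}w_iw_j\Big(\sum_{l\le n}w_l\Big)^{k-2}\le Cm\Big(\sum_{i\le n}w_i^2\Big)\Big(\sum_{l\le n}w_l\Big)^{k-2}=O_P(n^{k-1}).$$
Thus $T_n(Y^{[m]})=O_P(n^{-1/2})$. ∎

We now give the central limit theorem.

**Theorem 3.4.** *Let $\rho$ be a symmetric kernel of degree $k\ge2$. Suppose that there are an admissible $g$, a constant $L$, and a Borel set $S$ with $P(X_1\in S)=1$, such that*
$$|\rho(x,x_2,\dots,x_k)-\rho(x',x_2,\dots,x_k)|\le L\,|g(x)-g(x')|\prod_{i=2}^k(1+|g(x_i)|)\tag{3.4}$$
*whenever all arguments lie in $S$. Then (P) holds, $\sqrt nR_n\to0$ in probability, and*
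$$\sqrt n\,(U_n-\theta)\xrightarrow{\mathcal L}N(0,k^2\sigma_U^2).$$
*If (3.4) holds without the product, then also $nER_n^2\to0$ and $n\operatorname{Var}(U_n)\to k^2\sigma_U^2$.*

*In particular, all these conclusions hold for every Lipschitz kernel when $EX_1^2<\infty$ and $\sum_jc_j<\infty$.*

*Proof.* **Reduction.** Put $Y_i=g(X_i)$. By (3.4), $\rho(x_1,\dots,x_k)=h(g(x_1),\dots,g(x_k))$ on $S^k$, for a symmetric function $h$ on $g(S)^k$. This function is Lipschitz on bounded sets, so it extends continuously to $D^k$, where $D$ is the closure of $g(S)$.

Let $\Pi$ extend functions from $D$ to $\mathbb R$, affinely on the bounded components of $\mathbb R\setminus D$ and as constants on the unbounded ones. The operator $\Pi$ is linear and positive, and it preserves Lipschitz constants. In particular, $\Pi(1+|\cdot|)\le Cw$. Applying $\Pi$ in each variable extends $h$ to a symmetric function on $\mathbb R^k$ that satisfies (3.3).

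The function $h_1(y)=Eh(y,Y_2',\dots,Y_k')$ is Lipschitz, and $\rho_1=h_1\circ g$ on $S$. This gives (P). The kernel
$$q(y_1,\dots,y_k)=h(y_1,\dots,y_k)-\theta-\sum_{i=1}^k(h_1(y_i)-\theta)$$
satisfies (3.3) and the hypothesis of Lemma 3.3. Moreover, $\sqrt nR_n=T_n(Y)$ almost surely.

**Convergence in probability.** Put $\phi(t)=1-e^{-t^2}$, and fix $B\ge1$ and $0<\eta\le1$. Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,B]$ and $0$ on $[B+1,\infty)$. Define
$$G_n=\phi(T_{n,\eta})\,\chi(W_n).$$
For nonempty $A$, with $\pi$ running over the partitions of $A$,
$$\partial_A\phi(T_{n,\eta})=\sum_\pi\phi^{(|\pi|)}(T_{n,\eta})\prod_{A'\in\pi}\partial_{A'}T_{n,\eta},\qquad|\partial_A\chi(W_n)|\le\|\chi^{(|A|)}\|_\infty\,n^{-|A|}.$$
Each derivative of $\phi$ is bounded, and $W_n\le B+1$ on the support of $G_n$. Lemma 3.2 and Leibniz's rule therefore give (3.1), with constants $K_a=K_a(B,\eta)$. Lemma 3.2 also gives
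$$|G_n-\phi(T_n)\chi(W_n)|\le C_B\,\eta.$$
By Markov's inequality, $P(W_n(Y)>B)\le Ew(Y_1)/B$. By Lemma 3.3, $E\phi(T_n(Y^{[m]}))\to0$. Hence Lemma 3.1 yields
$$\limsup_{n\to\infty}E\phi(T_n(Y))\le\frac{Ew(Y_1)}B+2C_B\,\eta+K_2(B,\eta)\sum_{j\ge1}\min(1,j/m)\gamma_j.$$
Let $m\to\infty$, then $\eta\to0$, and then $B\to\infty$. We obtain $\sqrt nR_n\to0$ in probability, and (2.2) follows.

**Convergence in $L^2$.** If the product in (3.4) is absent, the same extension makes $q$ Lipschitz. Then $T_n\ll S_n$, where $S_n(y)=Cn^{-1/2}\sum_{i\le n}(y_i-EY_1)$. Evaluate these functions at $Y$ and put
$$A_n^\pm=S_n\pm(T_n-ET_n).$$
Both variables are centred nondecreasing functions of $Y$.

For $M>0$ let $\psi_M(t)=(|t|-M)_+^2$. Convexity and association give
$$E\psi_M(2S_n)\ge E\psi_M(A_n^+)+\operatorname{Cov}(\psi_M'(A_n^+),A_n^-)\ge E\psi_M(A_n^+).$$
The sequence $S_n^2$ is uniformly integrable by Lemma 2.3(b). Hence so are $(A_n^+)^2$ and $(T_n-ET_n)^2$. Since $T_n\to0$ in probability, $ET_n$ is bounded. Thus $T_n^2$ is uniformly integrable and $ET_n^2\to0$. The variance formula follows from (2.1). ∎

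**Remark 3.5.** The summability assumption cannot be relaxed. For $\rho(x,y)=x+y$, we have $n\operatorname{Var}(U_n)\to\infty$ whenever $\sum_jc_j=\infty$.

### 3.2 Monotone kernels

Call a function of several variables *monotone* if it becomes coordinatewise nondecreasing after some of the coordinate axes are reversed. Let $\mathcal M_k$ be the linear span of the bounded monotone Borel functions on $\mathbb R^k$. Put $F^\circ(x)=(F(x-)+F(x))/2$, and define the rank covariances
$$r_0=\tfrac1{12},\qquad r_j=\operatorname{Cov}(F^\circ(X_1),F^\circ(X_{1+j}))\quad(j\ge1).$$
Let $\lambda$ be Lebesgue measure on $(0,1)$, and put $\kappa_\delta(u)=\frac\delta2e^{-|u|/\delta}$.

The first lemma is deterministic. Its merging argument is that of Young (1936). Young's integral was applied to empirical distribution functions by Dudley (1992).

**Lemma 3.6.** *Let $\mu$ be a finitely supported probability measure on $(0,1)$. Put $\nu=\mu-\lambda$ and*
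$$Q_N=\iint\kappa_{1/N}(x-y)\,d\nu(x)\,d\nu(y).$$
*There is an absolute constant $C$ such that every monotone Borel function $f:(0,1)^2\to[0,1]$ satisfies*
$$\Big|\iint f\,d\nu\,d\nu\Big|\le C\sum_{N\ge1}\min\big\{N^{-2},(Q_N/N)^{2/3}\big\}.$$

*Proof.* Let $d_N$ be the supremum of $\min_{i\le N}|\nu(I_i)|$ over disjoint intervals $I_1,\dots,I_N\subseteq(0,1)$, with single points allowed. Since $\nu$ has total variation $2$, we have $d_N\le2/N$. It suffices to prove
$$\Big|\iint f\,d\nu\,d\nu\Big|\le3\sum_{N\ge1}d_N^2\qquad\text{and}\qquad Nd_N^3\le768\,Q_N.\tag{3.5}$$

**The first inequality.** By integrating over level sets, we may take $f=1_D$. The sections $D_x=\{y:(x,y)\in D\}$ are all initial or all final segments of $(0,1)$, and they vary monotonically with $x$.

Fix $\varepsilon>0$. Partition $(0,1)$ into intervals $I_1,\dots,I_N$ according to the value of $\lfloor|\nu|(D_x)/\varepsilon\rfloor$, in increasing order of that value. Choose $x_i\in I_i$, and put $J_1=D_{x_1}$ and $J_i=D_{x_i}\setminus D_{x_{i-1}}$. Then $(\nu\otimes\nu)(D)$ is within $2\varepsilon$ of
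$$\sum_{1\le j\le i\le N}\nu(I_i)\nu(J_j).$$

Merging $I_i$ with $I_{i+1}$ and $J_i$ with $J_{i+1}$ gives two systems of $N-1$ consecutive intervals. It changes the sum by $\nu(I_i)\nu(J_{i+1})$. Put $M=\lfloor N/2\rfloor$. In each system, at most $M-1$ intervals have $\nu$-measure exceeding $d_M$ in absolute value. Since $2(M-1)<N-1$, some merger changes the sum by at most $d_M^2$.

Continue until one interval remains in each system. The sum is then at most $d_1^2$ in absolute value. Adding the changes and letting $\varepsilon\to0$ proves the first inequality.

**The second inequality.** For $t\in\mathbb R$ put $H(t)=\int_{x\le t}e^{-N(t-x)}\,d\nu(x)$. Then
$$\int_{\mathbb R}H^2\,dt=Q_N,\qquad d\nu=dH+NH\,dt.$$
The function $H$ vanishes at $\pm\infty$. It has finitely many jumps, all upward, and elsewhere $H'\ge-1-N|H|$ almost everywhere.

Let $\Phi(u)=\int_0^u\min(v^2,N^{-2})\,dv$. The total variation of $\Phi\circ H$ is twice its negative variation. Since $\min(H^2,N^{-2})\le|H|/N$,
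$$\operatorname{TV}(\Phi\circ H)\le2\int\min(H^2,N^{-2})(1+N|H|)\,dt\le4Q_N.\tag{3.6}$$

Suppose that $N$ disjoint intervals satisfy $|\nu(I_i)|\ge d>0$, so that $d\le2/N$. One of the following two cases occurs.

- At least $N/2$ intervals satisfy $N\int_{I_i}|H|\ge d/2$. Then $d/4\le\int_0^1|H|\le Q_N^{1/2}$, and so $Nd^3\le2d^2\le32Q_N$.
- At least $N/2$ intervals satisfy $|dH(I_i)|\ge d/2$. Over each of them, the increment of $\Phi\circ H$ has absolute value at least $\int_{-d/4}^{d/4}v^2\,dv=d^3/96$. By (3.6), $Nd^3\le768Q_N$.

This proves (3.5). ∎

**Lemma 3.7.** *Let $(V,V')$ be associated with uniform marginals on $(0,1)$, and put $a=\operatorname{Cov}(V,V')^{1/3}$. Let $V^*$ be uniform and independent of $V$. Then, for every $\delta>0$,*
$$E\kappa_\delta(V-V')-E\kappa_\delta(V-V^*)\le3a\min(a,\delta).$$

*Proof.* If $a=0$, then $V$ and $V'$ are independent. Let $a>0$, and put $p(u)=\frac12|u|e^{-|u|/a}$ and $f=\kappa_\delta+p$. The function $f$ is even, and its right derivative at zero vanishes, so $f\in C^2(\mathbb R)$. Direct differentiation gives $f''\ge-1/a$. By Lemma 2.4,
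$$Ef(V-V')-Ef(V-V^*)\le a^3/a=a^2.$$
Now $p\ge0$, $\int p=a^2$, and the density of $V-V^*$ is at most $1$. The difference in the statement is therefore at most $2a^2$, for every $\delta$. This settles the case $\delta\ge a$.

If $\delta<a$, then $\kappa_\delta\le(\delta/a)\kappa_a$. The bound just proved and $\int\kappa_a=a^2$ give $E\kappa_a(V-V')\le3a^2$. Thus $E\kappa_\delta(V-V')\le3a\delta$. ∎

**Theorem 3.8.** *Let $\rho\in\mathcal M_k$ be symmetric, and let $F$ be arbitrary. There is a constant $C$, depending only on $\rho$, such that*
$$E|R_n|\le C\Big(\frac1n\sum_{j=0}^{n-1}r_j^{3/5}\Big)^{5/9}.\tag{3.7}$$
*Suppose that*
$$r_j=o(j^{-3/2})\qquad\text{or}\qquad\sum_jr_j^{2/3}<\infty.\tag{3.8}$$
*Then $\sqrt nR_n\to0$ in $L^1$, and the central limit theorem (2.2) holds under (P).*

*Proof.* Let $\zeta_i$ be independent uniform variables, independent of $\{X_i\}$, and put
$$V_i=(1-\zeta_i)F(X_i-)+\zeta_iF(X_i).$$
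Each $V_i$ is uniform, and $X_i=F^{-1}(V_i)$ almost surely (Rüschendorf (2009)). Since $V_i$ is nondecreasing in $X_i$ and $\zeta_i$, the sequence $\{V_i\}$ is associated. Its covariances are the $r_j$. Composition with $F^{-1}$ preserves monotonicity, so we may regard $\rho$ as a kernel on $(0,1)^k$ applied to the $V_i$.

Let $\mu$ be the empirical measure of $V_1,\dots,V_n$, and put $\nu=\mu-\lambda$. As $\rho$ is bounded, $|U_n-\int\rho\,d\mu^{\otimes k}|\le C/n$. Expand $(\lambda+\nu)^{\otimes k}$. The terms with at most one factor $\nu$ give the first two terms of (2.1). Grouping the other terms by the first two positions of $\nu$ gives
$$R_n=\sum_{1\le i<j\le k}\int\rho\;d\big(\lambda^{\otimes(i-1)}\otimes\nu\otimes\lambda^{\otimes(j-i-1)}\otimes\nu\otimes\mu^{\otimes(k-j)}\big)+O(1/n).$$
Apply Lemma 3.6 in coordinates $i$ and $j$ to each monotone summand of $\rho$, with the other coordinates fixed. For every integer $M\ge1$ we get
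$$|R_n|\le C\Big(\frac1n+\frac1M+\sum_{N\le M}(Q_N/N)^{2/3}\Big).$$

Put $a_j=r_j^{1/3}$ and $\Gamma_n=n^{-1}\sum_{j=0}^{n-1}r_j^{3/5}$. By Lemma 3.7 and the inequality $\min(a,1/N)\le a^{4/5}N^{-1/5}$,
$$EQ_N=\frac1{n^2}\sum_{i,j\le n}\big[E\kappa_{1/N}(V_i-V_j)-E\kappa_{1/N}(V_1-V^*)\big]\le\frac6n\sum_{j=0}^{n-1}a_j\min(a_j,1/N)\le6\Gamma_nN^{-1/5}.$$
Jensen's inequality now gives
$$E|R_n|\le C\big(n^{-1}+M^{-1}+\Gamma_n^{2/3}M^{1/5}\big).$$
Take $M=\lceil\Gamma_n^{-5/9}\rceil$. Since $r_0^{3/5}/n\le\Gamma_n\le1$, this proves (3.7).

Either condition in (3.8) implies $\Gamma_n=o(n^{-9/10})$. For the first this is immediate. For the second, use Hölder's inequality
$$\sum_{J<j<n}r_j^{3/5}\le n^{1/10}\Big(\sum_{j>J}r_j^{2/3}\Big)^{9/10}$$
with $J$ fixed and large. Hence $E|R_n|=o(n^{-1/2})$. ∎

### 3.3 Optimality of the conditions

The next result shows that Lipschitz continuity is the weakest modulus of continuity for which Newman's condition suffices. It also shows that $o$ cannot be replaced by $O$ in (3.8). In both examples the marginal law is uniform on $(0,1)$, condition (P) holds, and $\sigma_U^2>0$.

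**Theorem 3.9.**

(a) *Let $\omega$ be continuous, concave and nondecreasing on $[0,1]$, with $\omega(0)=0$ and $\omega(t)/t\to\infty$ as $t\downarrow0$. There are a stationary associated sequence with $\sum_jc_j<\infty$ and a symmetric kernel on $[0,1]^2$ with*
$$|\rho(x,y)-\rho(x',y)|\le C\omega(|x-x'|),\qquad\rho_1(x)=x+\tfrac12,$$
*for which $\sqrt n(U_n-\theta)$ is not tight.*

(b) *Let $\rho(x,y)=1(x+y>1)$. There is a stationary associated sequence with $r_j=c_j=O(j^{-3/2})$ and $\rho_1(x)=x$, for which $\sqrt n(U_n-\theta)$ does not converge to any centred normal law.*

*Proof.* **Construction.** Fix positive integers $l_1<l_2<\cdots$ and $n_1,n_2,\dots$, and put $\varepsilon_s=3^{-l_s}$. An *$s$-switch* is a sequence
$$\xi(i)=\min(B_i,\dots,B_{i+n_s-1}),$$
where the $B_i$ are independent Bernoulli variables with mean $(2/3)^{1/n_s}$. Thus $P(\xi(i)=1)=2/3$. For $0\le j\le n_s$, the correlation of $\xi(i)$ and $\xi(i+j)$ is $\beta(j/n_s)$, where $\beta(t)=3(2/3)^t-2$.

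For each $s$, divide the words of $\{0,1,2\}^{l_s}$ into classes and give each class an $s$-switch. All switches are independent. Define $X_i=\sum_{l\ge1}D_{i,l}3^{-l}$ by choosing the digits successively, as follows.

- If $l=l_s+1$, put $D_{i,l}=\xi(i)E_{i,s}$. Here $\xi$ is the switch of the class of $(D_{i,1},\dots,D_{i,l_s})$, and $E_{i,s}$ is a new independent variable, uniform on $\{1,2\}$.
- At every other position, $D_{i,l}$ is a new independent variable, uniform on $\{0,1,2\}$.

The sequence is stationary. Each digit is uniform conditionally on the digits of all observations at earlier positions, so $X_i$ is uniform.

Each independent input is used at only one position $l$. Increasing that input leaves the earlier digits unchanged and cannot decrease $D_{i,l}$. If $D_{i,l}$ is unchanged, so are the later digits of $X_i$. If it increases, $X_i$ gains at least $3^{-l}$, while the later digits lose at most $3^{-l}$. Every truncated expansion is therefore a nondecreasing function of finitely many independent variables. Passing to the limit shows that $\{X_i\}$ is associated.

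**(a)** Put all words of length $l_s$ in one class. Choose $l_s\ge2s$ so large that $\omega(\varepsilon_s)/\varepsilon_s\ge s9^s$, and set $n_s=9^{l_s-s}$. The digit sequences at different positions are now independent. Hence
$$\sum_{j\ge1}c_j\le\sum_sn_s\varepsilon_s^2=\sum_s9^{-s}<\infty.$$

Choose a Lipschitz function $\varphi$ of period $1$, with $\varphi=1$ on $[1/3,1]$ and $\int_0^1\varphi=0$. Put $b_s=3^{-s}\omega(\varepsilon_s)$ and
$$\rho(x,y)=x+y+\sum_sb_s\,\varphi(x/\varepsilon_s)\varphi(y/\varepsilon_s).$$
Then $\rho_1(x)=x+1/2$. The required modulus of continuity follows from $\omega(\varepsilon)\min(1,t/\varepsilon)\le\omega(t)$.

The U-statistic of $\varphi(x/\varepsilon_s)\varphi(y/\varepsilon_s)$ is always at least $-\|\varphi\|_\infty^2/(n-1)$. For $n=n_s$ it equals $1$ whenever the $s$-switch equals $1$ at all times $1,\dots,n_s$. This event has probability at least $4/9$, and on it
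$$\sqrt{n_s}\,R_{n_s}\ge b_s\sqrt{n_s}-Cn_s^{-1/2}\ge s-C.$$
The normalized linear term in (2.1) is tight, so (a) follows.

**(b)** Let each class consist of a word and its *mirror*, obtained by replacing every digit $d$ by $2-d$. Take $l_s=3^s$ and $n_s=\varepsilon_s^{-2}$. Fix $s\ge2$ and write
$$n=n_s,\qquad\varepsilon=\varepsilon_s=n^{-1/2},\qquad m=n_{s-1}=n^{1/3}.$$
Let $M_i$ be the midpoint of the interval specified by the first $l_s$ digits of $X_i$, and write $X_i=M_i+\varepsilon(u_i-\frac12)$. Each $u_i$ is uniform and independent of the whole sequence $\{M_j\}$. Subfamilies of $\{M_j\}$ whose index sets are at distance at least $m$ are independent. The words of $X_i$ and $X_j$ are mirrors exactly when $M_i+M_j=1$.

*Covariances.* Let $m\le j<n$. The words of $X_1$ and $X_{1+j}$ lie in the same class with probability at most $2\varepsilon$. Given words in different classes, $u_1$ and $u_{1+j}$ use disjoint sets of inputs and are independent. Therefore
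$$c_j=\varepsilon^2\operatorname{Cov}(u_1,u_{1+j})\le\varepsilon^3/6\le j^{-3/2}.$$

*Second moment.* Put $J(x,y)=1(x+y=1)$ and $\rho^0=\rho+J/2$. Almost surely,
$$\rho(X_i,X_j)=\rho^0(M_i,M_j)+J(M_i,M_j)\big(1(u_i+u_j>1)-\tfrac12\big).\tag{3.9}$$
Under the law of $M_1$, the projection of $\rho^0$ is the identity, and that of $J$ is the constant $\varepsilon$.

The Hoeffding remainders of these two kernels, based on $\{M_i\}$, have $L^2$ norm $O(m/n)$. Indeed, a product of two degenerate terms has mean zero if one of its four indices is at distance at least $m$ from the other three. Only $O(n^2m^2)$ quadruples have no such index.

We also have $|M_i-X_i|\le\varepsilon$ and $\sum_jc_j<\infty$. Since $\theta=1/2$, equation (3.9) gives
$$\|U_n-\theta\|_2\le C(n^{-1/2}+\varepsilon+m/n)\le Cn^{-1/2}.\tag{3.10}$$

*Mean.* Let $m\le j<n$, and condition on the words of $X_1$ and $X_{1+j}$ being mirrors. This event has probability $\varepsilon$. The law of the two switch values is a mixture of the identical coupling, with weight $\beta(j/n)$, and the independent coupling.

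Suppose first that all digits after position $l_s+1$ were independent. The independent coupling would give $P(u_1+u_{1+j}>1)=1/2$. Under the identical coupling, the two variables would be independent uniforms on $(0,1/3)$ with probability $1/3$, and on $(1/3,1)$ with probability $2/3$. This would give $P(u_1+u_{1+j}>1)=\frac23\cdot\frac78=\frac7{12}$.

In the actual sequence, the digits at positions $l_s+2,\dots,l_{s+1}$ are independent. Up to a null set, later digits can affect the event only if these digits are mirrored at every position. That has probability $3\varepsilon^2$. Hence, by (3.9),
$$E\rho(X_1,X_{1+j})-\theta=\varepsilon\big(\beta(j/n)/12+O(\varepsilon^2)\big).$$
The lags $j<m$ contribute $O(m/n)=o(\varepsilon)$ to $EU_n-\theta$. It follows that
$$\sqrt{n_s}\,(EU_{n_s}-\theta)\longrightarrow\frac16\int_0^1(1-t)\beta(t)\,dt>0.$$
By (3.10), the variables $\sqrt{n_s}(U_{n_s}-\theta)$ are uniformly integrable. They therefore cannot converge to a centred law. ∎

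## 4 Applications

We apply the results of Section 3 to kernels of polynomial growth, to Gini's mean difference, and to statistics with indicator kernels.

### 4.1 Kernels of polynomial growth

**Theorem 4.1.** *Let $p\ge1$, and let $\rho$ be symmetric and locally Lipschitz, with*
$$|\partial_1\rho(x_1,\dots,x_k)|\le C(1+|x_1|)^{p-1}\prod_{i=2}^k(1+|x_i|)^p\quad\text{almost everywhere}.\tag{4.1}$$
*Suppose that, for some $\delta>0$,*
$$E|X_1|^{2p+\delta}<\infty\qquad\text{and}\qquad\sum_jc_j^{\delta/(2p-2+\delta)}<\infty.$$
*Then $\sqrt nR_n\to0$ in probability, and (2.2) holds. If $p=1$, or if $X_1$ is bounded, it suffices that $EX_1^2<\infty$ and $\sum_jc_j<\infty$.*

*Proof.* Condition (3.4) holds with $g(x)=\int_0^x(1+|t|)^{p-1}dt$, so it remains to show that $g$ is admissible. In the last two cases this follows directly from Lemma 2.3(a).

In general, for $t\ge1$ put $g_t(x)=g(\max(-t,\min(x,t)))$. This function is bounded by $Ct^p$ and has Lipschitz constant at most $Ct^{p-1}$. The moment assumption gives
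$$E|(g-g_t)(X_1)|\le Ct^{-p-\delta},\qquad E(g-g_t)(X_1)^2\le Ct^{-\delta}.$$
Hence
$$\operatorname{Cov}(g(X_1),g(X_{1+j}))\le C(t^{2p-2}c_j+t^{-\delta}).$$
For large $j$ take $t=c_j^{-1/(2p-2+\delta)}$, or let $t\to\infty$ if $c_j=0$. The resulting bounds are summable. ∎

**Remark 4.2.** The main theorem of Garg and Dewan (2018a) concerns $k=2$ and assumes (P). Up to functions of one variable, which do not affect $R_n$, its kernel equals $\int_0^x\!\int_0^y\partial_1\partial_2\rho$.

(i) For bounded variables, they assume that the mixed derivative is bounded. The double integral is then Lipschitz. Theorem 3.4 gives their central limit theorem and their variance formula with $\sum_jc_j<\infty$ in place of $\sum_jc_j^{1/3}<\infty$.

(ii) For unbounded variables, they assume $|\partial_1\partial_2\rho|^2\le Ct^b$ on $[-t,t]^2$, a truncation condition of order $\delta$, and $\sum_jc_j^{\delta/(3(b+2+\delta))}<\infty$. The double integral satisfies (4.1) with $p=1+b/2$. Their conclusion therefore holds under $E|X_1|^{b+2+\delta}<\infty$ and $\sum_jc_j^{\delta/(b+\delta)}<\infty$. A moment condition replaces the truncation condition here, so these two sets of hypotheses are not formally nested. In their examples, the truncation condition is itself derived from moments.

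**Remark 4.3.** The unbiased estimator of the $p$th central moment has a polynomial kernel satisfying (4.1). For $p=2,3,4$, Garg and Dewan (2018a) assume the same moments as Theorem 4.1, with the covariance exponent $\delta/(3(2p-2+\delta))$. Theorem 4.1 removes the factor $3$. Polynomial kernels can also be handled by the delta method, but the theorem applies equally to kernels such as $|x-y|^p$ for every real $p\ge1$.

### 4.2 Gini's mean difference

The kernel $|x-y|$ is Lipschitz but not differentiable. Here $\rho_1(x)=\int|x-y|\,dF(y)$, and Theorem 3.4 gives the following.

**Theorem 4.4.** *If $EX_1^2<\infty$ and $\sum_jc_j<\infty$, then*
$$\sqrt n\left(\binom n2^{-1}\sum_{i<j}|X_i-X_j|-\theta\right)\xrightarrow{\mathcal L}N(0,4\sigma_U^2),$$
*and the first two moments converge.*

### 4.3 Indicator kernels

**Theorem 4.5.** *Suppose that $X_1$ has finite variance and a bounded density, and that $c_j=o(j^{-3/2})$. Let $\rho$ be a symmetric linear combination of indicators of half-spaces whose normal vectors have at least two nonzero coordinates. Then (2.2) holds.*

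*Proof.* The kernel belongs to $\mathcal M_k$. Since $F$ is Lipschitz, Lemma 2.3(a) gives $r_j\le Cc_j$. A nonzero linear combination of independent copies of $X_1$ has a bounded density. Hence $\rho_1$ is Lipschitz and (P) holds. Apply Theorem 3.8. ∎

**Remark 4.6.** Theorem 4.5 covers the correlation integral, with kernel $1(|x-y|\le t)$. It also covers the Deshpande and Hollander–Proschan statistics, which are based on $1(x>by)$ and $1(x>y+z)$. For these two, Garg and Dewan (2018b) assume $\sum_jc_j^{1/21}<\infty$ and $\sum_jc_j^{1/27}<\infty$ respectively, together with conditions on joint densities.

**Remark 4.7.** Let $F$ be continuous and symmetric about zero. The Wilcoxon kernel $1(x+y>0)$ has $\theta=1/2$ and $\rho_1=F$. Under (3.8) alone, Theorem 3.8 gives
$$\sqrt n\,(U_n-\tfrac12)\xrightarrow{\mathcal L}N\Big(0,\ \tfrac13+8\sum_{j\ge1}r_j\Big).$$
By Theorem 3.9(b), applied to $X_i-\frac12$, this can fail when $r_j=O(j^{-3/2})$.
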